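# A sharp contraction threshold for the active learning of stationary action profiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fabiani and Bemporad proposed to find a stationary action profile of competing agents by fitting affine least-squares surrogates to their private action-reaction mappings and querying the fixed point of the surrogates. We ask whether this succeeds whenever the true mappings form a contraction. Once a projection handles the iterations at which the surrogates have no feasible fixed point, the answer is governed by the constant 1/2. If the Lipschitz constant is at most 1/2, the queries converge from every nondegenerate initialization, in every dimension and without exploration. For every larger constant, there are a two-agent game and initial data for which the queries rotate forever along a closed curve. The projection is never used there, so the published scheme fails too. The obstruction disappears if each surrogate also receives the agent's own action, a regressor known to be irrelevant. The method then converges for every contraction.

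## I. Introduction

An observer who can ask agents how they would react to each other, but cannot see their objectives, may still want to predict where their interaction settles. The method of Fabiani and Bemporad [1] regresses each agent's reactions on the other agents' actions, queries the fixed point of the fitted models, and repeats. Its analysis assumes that the fitted parameters converge, and [1, §V-A] reports no condition on the problem that ensures this in advance.

The easiest problems are those whose stacked action-reaction mapping is a contraction, since the stationary profile is then unique and repeated (possibly damped) reactions find it. This suggests the following question: *can learning the agents' reactions fail where merely following them succeeds, and if so, how weak must the coupling be to rule this out?*

### A. Motivating example: a weakly coupled population on which learning stalls

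Take $N\ge5$ agents with scalar actions, $\Omega=[0,1]^N$, and
$$f_i(x_{-i})=\tfrac12+a\max_{j\ne i}x_j,\qquad a=\tfrac{2}{N-1}.$$
The stacked mapping has Euclidean Lipschitz constant at most $2\sqrt N/(N-1)$, which is as small as we like.

Query first the origin and the $N$ unit vectors. The surrogates $\hat f_i(x)=\frac12+a\sum_{j\ne i}x_j$ fit these data exactly. The scheme of [1] next minimizes $\|\hat f(x)-x\|^2$ over $\Omega$. The entries of $\hat f(x)-x$ sum to $N/2+\sum_ix_i$, so
$$\|\hat f(x)-x\|^2\ge\tfrac1N\Big(\tfrac N2+\sum_ix_i\Big)^2\ge\tfrac N4,$$
with equality throughout only at $x=0$. The origin is queried again, the fit does not change, and this repeats forever. Yet $f_i(0)=1/2\neq0$.

Here the parameters converge and the limiting query problem has a unique minimizer. Thus [1, Th. 4.5] needs the further hypothesis, implicit in its proof, that the optimal value of that problem is zero. Changing the query rule at the boundary removes this failure. Our main subject is a second failure, which occurs in the interior of $\Omega$.

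### B. Related work

The closest works are [1] and its two successors. In [2], a proximal variant for noisy reactions is analyzed under assumptions on the learning update and on the limit parameter. The preference-based method of [3] has no convergence guarantee. We know of no previous convergence theorem for the least-squares scheme in terms of the nonlinear mappings alone.

Acting on a current least-squares fit is an old idea. It can be inconsistent under noise [4], whereas a misspecified linear model suffices for scalar pricing if prices are deliberately perturbed [5]. Self-referential least-squares learning has been studied through limiting differential equations [6], and Anderson acceleration is known to cycle on some strongly convex problems [7].

Our convergence proof builds on adaptive estimation. The constant 1/2 has the same origin as in Ljung's positive-real condition [8] and in the bound of four on the energy gain of recursive least squares [9]. The summability of the decrements of the inverse Gram matrix is used as in [10]. Choosing a point at which a fitted vector field points outward comes from defensive forecasting [11], [12].

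These tools do not say whether a gain of two can be sustained indefinitely in a closed loop with a fixed contraction. We show that it can, by combining the classical computation behind Müntz's theorem [13] with Rudin–Shapiro polynomials [14].

### C. Summary of contributions and paper organization

After stating the problem (§II) and some tools (§III), we establish the following.

1. With a projection as fallback, the scheme converges for every Lipschitz constant $L\le1/2$. For $L<1/2$ the errors are square-summable and the parameters converge (§IV).
2. For every $L>1/2$ the scheme can cycle forever, with or without the fallback (§IV).
3. Including each agent's own action among its regressors gives convergence for every $L<1$, and under a weaker monotonicity condition (§IV).
4. As $L\downarrow1/2$, the dimension needed for cycling lies between $(2L-1)^{-1}-1$ and $O((2L-1)^{-3})$ (§V).

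All proofs are in the Appendix.

*Notation.* Norms are Euclidean or spectral, $\mathrm{col}$ stacks vectors, and $\mathrm{proj}_\Omega$ is the Euclidean projection. We write $\mathbb N=\{1,2,\dots\}$, $\iota=\sqrt{-1}$, and $\lambda^J=\exp(J\log\lambda)$ for a matrix $J$ and $\lambda>0$. We identify $\mathbb C^\Lambda$ with $\mathbb R^{2|\Lambda|}$. When there are two agents, $j$ denotes the index other than $i$.

## II. Learning problem

Agent $i\in\{1,\dots,N\}$ controls $x_i\in\mathbb R^{n_i}$ and answers the others' actions $x_{-i}$ with $f_i(x_{-i})$. Put $n=\sum_in_i$ and $f(x)=\mathrm{col}(f_i(x_{-i}))_i$. A profile $x^\star$ in the feasible set $\Omega$ is *stationary* if $f(x^\star)=x^\star$. We denote the $k$-th query by $x^k$ and the reaction by $y^k=f(x^k)$.

**Standing Assumption 2.1.** The set $\Omega\subset\mathbb R^n$ is a polytope. Each $f_i$ is continuous, and $(f_i(x_{-i}),x_{-i})\in\Omega$ for all $x\in\Omega$. The initial queries $x^1,\dots,x^{k_0}\in\Omega$ affinely span $\mathbb R^n$. □

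Averaging the $N$ unilateral deviations gives
$$x+\tfrac1N(f(x)-x)\in\Omega\qquad\text{for all }x\in\Omega.\tag{1}$$
In particular, a stationary profile exists by Brouwer's theorem.

After $k\ge k_0$ queries, the surrogate of agent $i$ is $\hat f_i^k(x)=\Theta_i^k\phi_i(x)$, where
$$\Theta_i^k=\operatorname*{argmin}_{\Theta}\sum_{t=1}^k\|y_i^t-\Theta\phi_i(x^t)\|^2.\tag{2}$$
We write $\hat f^k=\mathrm{col}(\hat f_i^k)_i$ and consider two choices of regressors:

- *standard* surrogates, $\phi_i(x)=\mathrm{col}(x_{-i},1)$, as in [1];
- *augmented* surrogates, $\phi_i(x)=\phi(x):=\mathrm{col}(x,1)$.

The *original scheme* is [1, Alg. 1] with the squared loss. It uses standard surrogates and takes as $x^{k+1}$ the minimum-norm solution of
$$\min_{x\in\Omega}\|x-\hat f^k(x)\|^2.\tag{3}$$

## III. Preliminary results

### A. Least squares along an arbitrary sequence

Fix a reference model $h(x)=\mathrm{col}(\Theta_i^\circ\phi_i(x))_i$, and set
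$$V^k=\sum_{t\le k}\phi(x^t)\phi(x^t)^\top,\qquad E_k=\sum_{t\le k}\|\hat f^k(x^t)-h(x^t)\|^2,$$
$$w_k=\phi(x^k)^\top(V^{k-1})^{-1}\phi(x^k),\qquad \ell_k=\frac{w_k}{1+w_k},\qquad W=\max_\Omega\|\phi\|^2\,\operatorname{tr}\big((V^{k_0})^{-1}\big).$$

**Lemma 3.1.** For either type of surrogate, any queries in $\Omega$, and $k>k_0$:

(i) $E_k-E_{k-1}\le\|y^k-h(x^k)\|^2-(1-\ell_k)\|y^k-\hat f^{k-1}(x^k)\|^2$.

(ii) $\|\hat f^{k-1}(x^k)-h(x^k)\|^2\le w_kE_{k-1}$.

(iii) $\sum_{k>k_0}w_k\ell_k\le W$. In particular, $w_k\to0$.

(iv) If $\sum_k\|y^k-h(x^k)\|^2<\infty$, then every $\Theta_i^k$ converges. □

### B. Least squares along a closed curve

Suppose that the queries move along a curve in logarithmic time. In the variable $s=\log(t/k)$, the average over $t\le k$ tends to an average against the probability measure $\mu(ds)=e^s\,ds$ on $(-\infty,0]$. Fits against $\mu$ can be computed exactly.

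For a finite nonempty $\Lambda\subset\mathbb N$, define
$$Z=\{0\}\cup\Lambda\cup(-\Lambda),\qquad P(z)=\prod_{\nu\in Z}(z-\nu),\qquad q(z)=P(z-\iota)-P(z),$$
$$g(\omega)=\frac{q(\omega)}{P(\omega-\iota)}=1-\prod_{\nu\in Z}\frac{\omega-\nu}{\omega-\nu-\iota}.\tag{4}$$
The polynomial $q$ has degree exactly $2|\Lambda|$. It has no real zeros, because $|P(z-\iota)|>|P(z)|$ for real $z$.

**Lemma 3.2.** For $\omega\in\mathbb R$, let $\sum_{\nu\in Z}c_{\omega\nu}e^{\iota\nu s}$ be the $L^2(\mu)$-projection of $e^{\iota\omega s}$ onto the span of $\{e^{\iota\nu s}\}_{\nu\in Z}$. For every $\xi\in\mathbb C^Z$,
$$\sum_{\nu\in Z}c_{\omega\nu}\xi_\nu=\frac{p(\omega)}{P(\omega-\iota)},\tag{5}$$
where $p$ is the polynomial of degree at most $2|\Lambda|$ with $p(\nu)=q(\nu)\xi_\nu$ on $Z$. In particular, $\sum_\nu c_{\omega\nu}=g(\omega)$. □

Thus, at the present time $s=0$, the fit multiplies frequency $\omega$ by $g(\omega)$.

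Now take two disjoint sets $\Lambda_1,\Lambda_2$, with associated $Z_i,P_i,q_i,g_i$, and amplitudes $a_\omega>0$. Put $n_i=2|\Lambda_i|$ and define the query and reaction curves
$$\gamma_i(s)=\big(a_\omega e^{\iota\omega s}\big)_{\omega\in\Lambda_i},\qquad \eta_i(s)=\Big(\frac{a_\omega}{g_j(\omega)}e^{\iota\omega s}\Big)_{\omega\in\Lambda_i}.\tag{6}$$
Write $\gamma=\mathrm{col}(\gamma_1,\gamma_2)$ and $\eta=\mathrm{col}(\eta_1,\eta_2)$.

**Lemma 3.3.** For every $L_0\in(1/2,1)$, the sets and amplitudes can be chosen with $n=O((2L_0-1)^{-3})$ so that:

(i) Each $\gamma_j$ is a smooth embedding of $\mathbb R/2\pi\mathbb Z$, and for all $s,s'$,
$$\|\eta_i(s)-\eta_i(s')\|\le L_0\|\gamma_j(s)-\gamma_j(s')\|.$$

(ii) The affine least-squares fits of $\eta_i$ on $\gamma_j$ in $L^2(\mu)$ are unique. Their stack $x\mapsto Ax+c$ fixes $\gamma(0)$, and $I-A$ is nonsingular. □

The last lemma turns this limiting picture into an exact discrete trajectory. It needs no stability assumption.

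**Lemma 3.4.** Let $J$ be a real square matrix. Let the maps $\rho_k$ be continuous on a fixed ball about $0$, with $\|\rho_k(v)\|\le C(\|v\|^2/k+1/k^2)$. There is $\alpha\in(0,1)$ such that, for every sufficiently large $k_0$, the recursion
$$v_{k+1}=(1+1/k)^Jv_k+\rho_k(v_k),\qquad k\ge k_0,$$
has a solution with $\|v_k\|\le k^{-\alpha}$ for all $k\ge k_0$. □

## IV. Active learning procedure and main results

### A. Algorithm description

> **Algorithm 1.** For $k=k_0,k_0+1,\dots$:
>
> 1. Fit $\hat f^k$ by (2).
> 2. If the optimal value of (3) is zero, let $x^{k+1}$ be its minimum-norm solution. Otherwise (*fallback*), let $x^{k+1}$ be any solution of $x=\mathrm{proj}_\Omega(\hat f^k(x))$.
> 3. Collect $y^{k+1}=f(x^{k+1})$.

The fallback equation has a solution by Brouwer's theorem. In both cases,
$$x^{k+1}=\mathrm{proj}_\Omega\big(\hat f^k(x^{k+1})\big).\tag{7}$$
With standard surrogates, Algorithm 1 agrees with the original scheme for as long as the surrogates have a feasible fixed point.

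### B. Asymptotic properties

**Theorem 4.1.** Let $x^\star\in\Omega$ and let $G$ be a nonsingular matrix. For standard surrogates, assume that its diagonal blocks are $G_{ii}=I_{n_i}$. Suppose that, for some $K>0$, some $\kappa\ge0$, and all $x\in\Omega$,
$$\|x-f(x)\|\le K\|G(x-x^\star)\|,\qquad 2\langle x-f(x),G(x-x^\star)\rangle\ge(1+\kappa)\|G(x-x^\star)\|^2.\tag{8}$$
Then $x^\star$ is the only stationary profile, and every run of Algorithm 1 satisfies $x^k\to x^\star$.

If $\kappa>0$, the parameters also converge and
$$\sum_{k>k_0}\|G(x^k-x^\star)\|^2\le\frac{2E_{k_0}}{\kappa}+\frac{K^4U^2W}{\kappa^2}.\tag{9}$$
Here $U=\max_{x\in\Omega}\|G(x-x^\star)\|$, and $E_{k_0}$ refers to $h(x)=x-G(x-x^\star)$. □

The algorithm does not need to know $G$, $K$ or $\kappa$. The next theorem is our main result.

**Theorem 4.2.** For every $L\in(1/2,1)$ there are two agents of total dimension $n=O((2L-1)^{-3})$, a box $\Omega$, an $L$-Lipschitz mapping $f$, and initial queries, all satisfying Standing Assumption 2.1, with the following properties under standard surrogates.

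(i) Every $\hat f^k$, $k\geq k_0$, has exactly one fixed point in $\mathbb R^n$, and it lies in the interior of $\Omega$. Hence Algorithm 1 and the original scheme produce the same run.

(ii) For a smooth simple closed curve $\gamma$ and some $\alpha>0$,
$$x^{k+1}=\gamma(\log(k/k_0))+O(k^{-\alpha}).$$

(iii) The residual $\|x^k-f(x^k)\|$ converges to a positive constant. □

The $f_i$ are the best responses of the Nash game with costs $\|x_i-f_i(x_j)\|^2$. In that game the plain iteration $x\leftarrow f(x)$ converges geometrically.

**Corollary 4.3.**

(a) Fix $L\in[0,1)$. With standard surrogates, Algorithm 1 converges to the stationary profile on all $L$-Lipschitz instances and from all admissible initial queries **if and only if $L\le1/2$**. For $L<1/2$, the errors are square-summable and the parameters converge.

(b) With augmented surrogates, the errors are square-summable and the parameters converge **for every $L<1$**.

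(c) More generally, the conclusion of (b) holds for any Lipschitz $f$ with a stationary profile $x^\star$ such that, for some nonsingular matrix $H$ and some $\lambda>0$,
$$\langle x-f(x),H(x-x^\star)\rangle\ge\lambda\|x-x^\star\|^2\quad\text{on }\Omega.\qquad\square$$

## V. Technical discussion and possible extensions

### A. Why an irrelevant regressor helps

The second inequality in (8) becomes easier to satisfy when $G$ is scaled down. This is allowed only if $x-G(x-x^\star)$ stays in the model class. Standard surrogates encode the true fact that $f_i$ does not depend on $x_i$. That fixes the diagonal blocks of $G$ and forbids the scaling.

Theorem 4.2 shows that this loss is real. Along its cycle, the surrogates predict almost twice the true reaction at the newest query, which cancels a contraction by a factor just above $1/2$.

### B. The role of the dimension

**Proposition 5.1.** Let $f$ be $L$-Lipschitz with $0<\delta:=2L-1<1/(n+1)$. Then every run of Algorithm 1 with standard surrogates satisfies
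$$\sum_{t\le k}\|x^t-x^\star\|^2=O\big(k^{\delta/(1-n\delta)}\big)=o(k).\qquad\square$$

Any example with the properties in Theorem 4.2 therefore has $n\ge(2L-1)^{-1}-1$.

### C. Scope of the results

Theorem 4.1 also applies to any run of the original scheme in which (3) has value zero from some iteration on: regard the earlier queries as initial data. By §I-A, this proviso cannot be dropped for any $L>0$.

Three limitations remain.

- The fallback is an affine variational inequality that need not be monotone, so it may cost more than (3).
- Theorem 4.2 is a worst-case statement. We do not claim that a random initialization cycles with positive probability.
- Like the theory in [1], our results concern exact least squares. They do not cover the Kalman filter with positive process noise used in the simulations there.

## VI. Conclusion and outlook

With the fallback, affine active learning of stationary profiles is globally convergent on $L$-contractions exactly when $L\le1/2$. Beyond that value it can cycle on games that repeated reactions solve. Adding the agents' own actions as regressors restores convergence for all contractions, still with one query per iteration. The exact growth of the cycling dimension, and the behavior of the Kalman filter variant, remain open.

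## Appendix: Technical proofs

### Proof of Lemma 3.1

Define $V_i^k$ and $w_{i,k}$ like $V^k$ and $w_k$, with $\phi_i$ in place of $\phi$. We have
$$w_k=\max_{b\ne0}\frac{(b^\top\phi(x^k))^2}{b^\top V^{k-1}b},$$
and $w_{i,k}$ is the same maximum over a subspace. Hence $w_{i,k}\le w_k$. Applying this formula to each scalar component of $\hat f^{k-1}-h$ and summing gives (ii).

Let $S_i^k$ be the optimal value in (2), and let $e_i^k=y_i^k-\hat f_i^{k-1}(x^k)$. The recursive least-squares identities [17] read
$$S_i^k-S_i^{k-1}=\frac{\|e_i^k\|^2}{1+w_{i,k}},\qquad \Theta_i^k-\Theta_i^{k-1}=\frac{e_i^k\,\phi_i(x^k)^\top(V_i^{k-1})^{-1}}{1+w_{i,k}}.\tag{10}$$
Orthogonality of the residuals to the regressors gives
$$\sum_{t\le k}\|y^t-h(x^t)\|^2=E_k+\sum_iS_i^k.$$
Taking differences and using $1/(1+w_{i,k})\ge1-\ell_k$ proves (i).

By the Sherman–Morrison formula and Cauchy–Schwarz,
$$\operatorname{tr}\big((V^{k-1})^{-1}-(V^k)^{-1}\big)=\frac{\|(V^{k-1})^{-1}\phi(x^k)\|^2}{1+w_k}\ge\frac{w_k\ell_k}{\|\phi(x^k)\|^2}.$$
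Summing proves (iii).

The same telescoping sum shows that $\|(V_i^{k-1})^{-1}\phi_i(x^k)\|^2/(1+w_{i,k})$ is summable. Under the hypothesis of (iv), $S_i^k$ is bounded, so $\|e_i^k\|^2/(1+w_{i,k})$ is summable too. By (10) and Cauchy–Schwarz, $\sum_k\|\Theta_i^k-\Theta_i^{k-1}\|<\infty$. ∎

### Proof of Lemma 3.2

The right side of (5) is linear in $\xi$, so it defines coefficients $c_{\omega\nu}$. We check that they satisfy the normal equations
$$\sum_{\nu\in Z}\frac{c_{\omega\nu}}{1+\iota(\nu-\lambda)}=\frac1{1+\iota(\omega-\lambda)},\qquad\lambda\in Z.$$
Take $\xi_\nu=1/(1+\iota(\nu-\lambda))$. Since $1+\iota(z-\lambda)=\iota(z-\iota-\lambda)$ divides $P(z-\iota)$, the function
$$p(z)=\frac{P(z-\iota)}{1+\iota(z-\lambda)}$$
is a polynomial of degree $2|\Lambda|$. It equals $q(\nu)\xi_\nu$ on $Z$, because $P$ vanishes there. For this $\xi$, (5) is exactly the normal equation. Finally, $\xi\equiv1$ gives $p=q$. ∎

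### Proof of Lemma 3.3

Choose $\varepsilon\in(0,1/2)$, a small constant multiple of $2L_0-1$, such that
$$\frac{1+\varepsilon}{(1-\varepsilon)(2-3\varepsilon)^2}<L_0^2.\tag{11}$$

*Step 1: almost isometric curves with disjoint frequencies.* Let $m=O(\varepsilon^{-2})$ be a power of two with $30\sqrt{2/m}\le\varepsilon$. The Rudin–Shapiro signs $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$ satisfy $|\sum_l\epsilon_le^{\iota l\theta}|\le\sqrt{2m}$ for all $\theta$ [14]. Let $S_1$ and $S_2$ be the sets of indices with sign $+1$ and $-1$, and put
$$\psi_i(\theta)=\sum_{l\in S_i}(1-\cos l\theta).$$

The even function $\sum_l\epsilon_l\cos l\theta$ is bounded by $\sqrt{2m}$. By Bernstein's inequality, its second derivative is bounded by $m^2\sqrt{2m}$. Hence, for $|\theta|\le\pi$,
$$|\psi_1(\theta)-\psi_2(\theta)|\le2\sqrt{2m}\,\min\{1,m^2\theta^2\}.$$
On the same interval,
$$\psi_1(\theta)+\psi_2(\theta)\ge\tfrac m{15}\min\{1,m^2\theta^2\}.$$
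For $|\theta|\le\pi/m$, this follows from $1-\cos u\ge2u^2/\pi^2$ on $[-\pi,\pi]$. For larger $|\theta|$, it follows from $\sum_{l\le m}\cos l\theta\le\pi/(2|\theta|)\le m/2$. Therefore $|\psi_1-\psi_2|\le\varepsilon(\psi_1+\psi_2)$ everywhere.

For a large integer $Q$, put $Q'=2mQ+1$ and $M_i=QS_i\cup Q'S_i$. The sets $M_1$ and $M_2$ are disjoint, and distinct elements of $\{0\}\cup M_1\cup M_2$ differ by at least $Q$. Define
$$\Psi_i(\theta)=\sum_{\omega\in M_i}|e^{\iota\omega\theta}-1|^2=2\psi_i(Q\theta)+2\psi_i(Q'\theta).$$
Then, for some $c_0>0$,
$$\Psi_i(\theta)\le\frac{1+\varepsilon}{1-\varepsilon}\Psi_j(\theta),\qquad\Psi_j(\theta)\ge c_0|e^{\iota\theta}-1|^2.\tag{12}$$
The second inequality uses $\psi_j(\theta)\ge\frac{1-\varepsilon}2(1-\cos\theta)$ and
$$|e^{\iota\theta}-1|\le|e^{\iota Q'\theta}-1|+2m|e^{\iota Q\theta}-1|.$$

*Step 2: tuning the gain to two.* Let $\mathcal D=\mathbb N\cap[D,e^\pi D]$. Since $d/(d-\iota)=\exp(\iota/d+O(d^{-2}))$,
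$$\prod_{d\in\mathcal D}\frac d{d-\iota}=-1+O(1/D).$$
Fix $D=O(1/\varepsilon)$ so that the error is at most $\varepsilon$. For $Q>2e^\pi D$, set
$$\Lambda_j=M_j\cup(M_i-\mathcal D).$$
These are disjoint subsets of $\mathbb N$ of size $O(\varepsilon^{-3})$.

Let $\omega\in M_i$, and consider the product (4) for $g_j(\omega)$. The factors with $\nu\in\omega-\mathcal D$ give the product just computed. All other factors have $|\omega-\nu|\ge Q/2$, and their number does not depend on $Q$, so their product tends to $1$ as $Q\to\infty$. Fix $Q$ so large that $|g_j(\omega)-2|\le2\varepsilon$ on $M_i$, for $i=1,2$.

*Step 3: making $q_1$ and $q_2$ coprime.* Adjoining one more large integer $\nu$ to $\Lambda_1$ replaces $q_1(z)$ by
$$P_1(z-\iota)\big((z-\iota)^2-\nu^2\big)-P_1(z)(z^2-\nu^2).$$
Let $z$ be a zero of $q_2$. It is not real, so $P_1(z)\ne0$. If the expression above vanished for two values of $\nu^2$, we would have $P_1(z-\iota)=P_1(z)$ and $(z-\iota)^2=z^2$, that is, $z=\iota/2$. But $P_2$ is odd, so $q_2(\iota/2)=-2P_2(\iota/2)\ne0$.

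Thus all but finitely many $\nu$ make the two polynomials coprime. The two new factors in (4) tend to $1$ as $\nu\to\infty$. We can therefore adjoin a $\nu$ that gives coprimality together with
$$|g_j(\omega)|\ge2-3\varepsilon\qquad(\omega\in M_i,\ i=1,2).$$

*Step 4: proof of (i).* Put $a_\omega=1$ on $M_1\cup M_2$, and $a_\omega=\sigma>0$ at the remaining frequencies. The gains $g_j$ do not depend on $\sigma$. With $\theta=s-s'$,
$$\|\gamma_j(s)-\gamma_j(s')\|^2\ge\Psi_j(\theta),\qquad\|\eta_i(s)-\eta_i(s')\|^2\le\frac{\Psi_i(\theta)}{(2-3\varepsilon)^2}+C\sigma^2|e^{\iota\theta}-1|^2.$$
Here $C$ is independent of $\sigma$, because $|e^{\iota\omega\theta}-1|\le\omega|e^{\iota\theta}-1|$. By (12), $\gamma_j$ is an embedding. By (11) and (12), the Lipschitz bound holds for small $\sigma$.

*Step 5: proof of (ii).* The real affine functions of $\gamma_j(s)$ are the real-valued elements of the span of $\{e^{\iota\nu s}\}_{\nu\in Z_j}$. These exponentials are linearly independent, so the fits are unique.

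Given $x\in\mathbb R^n$, put $\xi_\omega=x_\omega/a_\omega$ and $\xi_{-\omega}=\overline{\xi_\omega}$ for $\omega\in\Lambda_1\cup\Lambda_2$. Consider, for $\omega\in\Lambda_i$,
$$\frac{a_\omega}{g_j(\omega)}\sum_{\nu\in Z_j}c_{\omega\nu}\xi_\nu=a_\omega\frac{p_j(\omega)}{q_j(\omega)}.\tag{13}$$
The equality is Lemma 3.2, with $p_j$ of degree at most $n_j$ interpolating $q_j\xi$ on $Z_j$. With $\xi_0=1$, (13) is component $\omega$ of $Ax+c$. With $\xi_0=0$, it is that of $Ax$. At $x=\gamma(0)$ and $\xi_0=1$ we have $p_j=q_j$, so $\gamma(0)$ is fixed.

Now suppose that $Ax=x$, and take $\xi_0=0$. By (13), $p_j=q_j\xi$ on $\Lambda_i$. Since $c_{-\omega,-\nu}=\overline{c_{\omega\nu}}$, conjugating the left side of (13) gives the same on $-\Lambda_i$. So $p_j=q_j\xi$ on all of $Z_1\cup Z_2$, for $j=1,2$.

The polynomial $p_1q_2-p_2q_1$ has degree at most $n$ and vanishes at these $n+1$ points. It is therefore zero. Coprimality and $\deg p_1\le\deg q_1$ force $p_1$ to be a constant multiple of $q_1$. Since $q_1$ has no real zeros, $\xi$ is constant. As $\xi_0=0$, we get $x=0$. ∎

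### Proof of Lemma 3.4

We use the Lyapunov–Perron method. Choose $\alpha\in(0,1)$ such that no eigenvalue of $J$ has real part $-\alpha$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for real parts below and above $-\alpha$. Then
$$\|\lambda^J\Pi_-\|\le C'\lambda^{-\alpha}\quad(\lambda\ge1),\qquad\|\lambda^J\Pi_+\|\le C'\lambda^{-\alpha}\quad(0<\lambda\le1).$$
On the set of sequences $(v_k)_{k\ge k_0}$ with $\|v_k\|\le k^{-\alpha}$, define
$$(\mathcal Sv)_k=\sum_{t=k_0}^{k-1}\Big(\frac k{t+1}\Big)^J\Pi_-\rho_t(v_t)-\sum_{t\ge k}\Big(\frac k{t+1}\Big)^J\Pi_+\rho_t(v_t).$$
For large $k_0$,
$$\|(\mathcal Sv)_k\|\le CC'k^{-\alpha}\sum_{t\ge k_0}(t+1)^\alpha\big(t^{-1-2\alpha}+t^{-2}\big)\le k^{-\alpha}.$$
The set is convex and compact in the product topology, and $\mathcal S$ is continuous by dominated convergence. The Schauder–Tychonoff theorem gives a fixed point $v$. It satisfies
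$$v_{k+1}-(1+1/k)^Jv_k=(\Pi_-+\Pi_+)\rho_k(v_k)=\rho_k(v_k).\qquad\blacksquare$$

### Proof of Theorem 4.1

The first inequality in (8) shows that $x^\star$ is stationary, and the second that no other point is. By the assumption on $G$, the map $h(x)=x-G(x-x^\star)$ belongs to the model class. For $k>k_0$, put
$$r_k=y^k-x^k,\qquad u_k=h(x^k)-x^k=-G(x^k-x^\star),\qquad d_k=\hat f^{k-1}(x^k)-x^k.$$
By (7), $\langle d_k,x-x^k\rangle\le0$ for all $x\in\Omega$. With (1), this gives $\langle d_k,r_k\rangle\le0$, and hence $\|r_k-d_k\|\ge\|r_k\|$. Lemma 3.1(i) and (8) now give
$$E_k-E_{k-1}\le\|r_k-u_k\|^2-(1-\ell_k)\|r_k\|^2\le(-\kappa+K^2\ell_k)\|u_k\|^2.\tag{14}$$
Moreover,
$$\|u_k\|^2\le2\langle r_k,u_k\rangle\le2\langle r_k,u_k-d_k\rangle\le2K\|u_k\|\,\|u_k-d_k\|.$$
By Lemma 3.1(ii), it follows that
$$\|u_k\|^2\le4K^2w_kE_{k-1}.\tag{15}$$
Combining (14) and (15) gives $E_k\le(1+4K^4w_k\ell_k)E_{k-1}$. By Lemma 3.1(iii), $E_k\le E_{k_0}e^{4K^4W}$ and $w_k\to0$. Then (15) gives $u_k\to0$, that is, $x^k\to x^\star$.

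If $\kappa>0$, insert $K^2\ell_k\le\kappa/2+K^4\ell_k^2/(2\kappa)$ and $\ell_k^2\le w_k\ell_k$ into (14). Summing yields
$$\frac\kappa2\sum_{k>k_0}\|u_k\|^2\le E_{k_0}+\frac{K^4U^2W}{2\kappa},$$
which is (9). Since $\|y^k-h(x^k)\|\le(K+1)\|u_k\|$, Lemma 3.1(iv) shows that the parameters converge. ∎

### Proof of Theorem 4.2

Apply Lemma 3.3 with $L_0=(L+1/2)/2$, and fix $L_1\in(L_0,L)$.

*Step 1: the mappings near the curves.* Let $\Gamma_j$ be the image of $\gamma_j$. For a smooth embedded closed curve, the nearest-point map $\pi_j$ is smooth on a thin tube, and its Lipschitz constant tends to $1$ as the radius tends to $0$ [15, Th. 4.8(8)]. Fix an open tube $\mathcal U_j$ on which this constant is at most $L_1/L_0$.

For $x_j\in\mathcal U_j$, define $F_i(x_j)=\eta_i(s)$, where $\pi_j(x_j)=\gamma_j(s)$. Then $F_i$ is smooth and $L_1$-Lipschitz. Put $F(x)=\mathrm{col}(F_1(x_2),F_2(x_1))$.

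Let $R(s)$ multiply coordinate $\omega$ by $e^{\iota\omega s}$. Its two blocks are isometries that preserve $\Gamma_1$ and $\Gamma_2$. By (6), $F(R(s)x)=R(s)F(x)$.

*Step 2: an exact trajectory of the moments.* The fit (2) depends on the data only through
$$\zeta_k=\frac1k\sum_{t\le k}\Phi(x^t,y^t),\qquad\Phi(x,y)=\big(x_j,\ x_jx_j^\top,\ y_i,\ y_ix_j^\top\big)_{i=1,2}.$$
We work in the vector space of such tuples, with symmetric second entries. The rotations induce a bounded linear group $e^{sB}$ on it, with $\Phi(R(s)x,R(s)y)=e^{sB}\Phi(x,y)$. Put $\Phi_0=\Phi(\gamma(0),\eta(0))$ and
$$\zeta^\ast=\int\Phi(\gamma(s),\eta(s))\,\mu(ds)=\int_{-\infty}^0e^{s(I+B)}\Phi_0\,ds.$$
Then $(I+B)\zeta^\ast=\Phi_0$.

Consider the moment vectors $\zeta$ whose two covariance matrices are positive definite and whose stacked fit has a unique fixed point $X(\zeta)$, lying in $\mathcal U_1\times\mathcal U_2$. They form an open set, invariant under $e^{sB}$. On it, $X$ is smooth and $X(e^{sB}\zeta)=R(s)X(\zeta)$. By Lemma 3.3(ii), this set contains $\zeta^\ast$, and $X(\zeta^\ast)=\gamma(0)$.

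Hence $\mathcal H(\zeta)=\Phi(X(\zeta),F(X(\zeta)))$ is smooth, commutes with $e^{sB}$, and satisfies $\mathcal H(\zeta^\ast)=(I+B)\zeta^\ast$. If the agents answer with $F$, the scheme is
$$\zeta_{k+1}=\zeta_k+\frac{\mathcal H(\zeta_k)-\zeta_k}{k+1}.\tag{16}$$

Substitute $\zeta_k=(k/k_0)^B(\zeta^\ast+v_k)$. Then (16) becomes
$$\zeta^\ast+v_{k+1}=(1+1/k)^{-B}\Big[\zeta^\ast+v_k+\frac{\mathcal H(\zeta^\ast+v_k)-\zeta^\ast-v_k}{k+1}\Big],$$
which does not involve $k_0$. Expanding in $1/k$ gives
$$v_{k+1}=v_k+\frac1k\big[\mathcal H(\zeta^\ast+v_k)-(I+B)(\zeta^\ast+v_k)\big]+O(k^{-2}).$$
The bracket equals $Jv_k+O(\|v_k\|^2)$, where $J=D\mathcal H(\zeta^\ast)-I-B$. Lemma 3.4 therefore applies. For every large $k_0$, it gives a solution of (16) with
$$\zeta_{k_0}=\zeta^\ast+O(k_0^{-\alpha}),\qquad X(\zeta_k)=\gamma(\log(k/k_0))+O(k^{-\alpha}),\tag{17}$$
where the constants do not depend on $k_0$.

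*Step 3: initial data with moments $\zeta_{k_0}$.* Let $\delta>0$ be small, and let $k_0$ be even and large depending on $\delta$. The constants below depend on neither. Start from the $k_0$ provisional pairs
$$(\tilde x^t,\tilde y^t)=\big((1\pm\delta)\gamma(s_l),\ \eta(s_l)\big),\qquad s_l=\log(2l/k_0),\quad l=1,\dots,k_0/2.$$
Each $\Gamma_j$ lies on a sphere centered at the origin. So $\pi_j(\tilde x_j^t)=\gamma_j(s_l)$, and
$$\tilde y_i^t=F_i(\tilde x_j^t),\qquad\operatorname{dist}(\tilde x_j^t,\Gamma_j)=\delta\|\gamma_j(0)\|.$$

Averages over $l$ are Riemann sums, in the variable $e^s$, for integrals against $\mu$. The terms linear in $\delta$ cancel. For large $k_0$ we therefore have:

- the provisional moments and $\zeta_{k_0}$ both equal $\zeta^\ast+O(\delta^2)$;
- the $\tilde x^t$ affinely span $\mathbb R^n$, since the covariance of $\gamma$ under $\mu$ is positive definite (all frequencies are distinct);
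- by (17), $\|X(\zeta_k)-\gamma(\log(k/k_0))\|\le\delta^2$ for all $k\ge k_0$.

Let $(m_j,C_j)$ be the mean and covariance of $x_j$ prescribed by $\zeta_{k_0}$, and let $(\tilde m_j,\tilde C_j)$ be the provisional ones. Define
$$x_j^t=m_j+C_j^{1/2}\tilde C_j^{-1/2}(\tilde x_j^t-\tilde m_j),\qquad y_i^t=\tilde y_i^t+\Xi_i\,\mathrm{col}(x_j^t,1).$$
The first map is affine and within $O(\delta^2)$ of the identity. It gives the prescribed mean and covariance, and it preserves affine spanning.

Choose $\Xi_i$ so that the average of $y_i^t\,\mathrm{col}(x_j^t,1)^\top$ takes its prescribed value. This is a linear system with a uniformly positive definite Gram matrix and right side $O(\delta^2)$, so $\Xi_i=O(\delta^2)$. The pairs $(x^t,y^t)$, $t\le k_0$, now have moments exactly $\zeta_{k_0}$.

*Step 4: the game.* Define $f_i=F_i$ on the closed $\delta^2$-neighborhood of $\Gamma_j$, and $f_i(x_j^t)=y_i^t$ for $t\le k_0$. We check that this is well defined and $L$-Lipschitz for small $\delta$.

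On the neighborhood, the constant is $L_1$. For two data points,
$$\|y_i^t-y_i^{t'}\|\le L_1\|\tilde x_j^t-\tilde x_j^{t'}\|+O(\delta^2)\|x_j^t-x_j^{t'}\|\le(L_1+O(\delta^2))\|x_j^t-x_j^{t'}\|.$$
For a data point and a point $z$ of the neighborhood, $\|x_j^t-z\|\ge\delta\|\gamma_j(0)\|-O(\delta^2)$. Hence
$$\|y_i^t-F_i(z)\|\le L_1\|x_j^t-z\|+O(\delta^2)\le(L_1+O(\delta))\|x_j^t-z\|.$$

By Kirszbraun's theorem [16], a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extend each $f_i$ in this way.

Choose $\Omega=[-b,b]^n$ so large that all points and values specified above have coordinates in $(-b,b)$. Compose each $f_i$ with the projection onto $[-b,b]^{n_i}$. This changes none of the specified values. Standing Assumption 2.1 holds, and $f(x)=\mathrm{col}(f_1(x_2),f_2(x_1))$ is $L$-Lipschitz.

By induction, the run has moments $\zeta_k$ and queries $x^{k+1}=X(\zeta_k)$. Indeed, $X(\zeta_k)$ is the unique fixed point of the fit, it is interior to $\Omega$, and $f=F$ there. This proves (i), and (17) proves (ii).

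Finally, $\|x^k-f(x^k)\|\to\|\gamma(0)-\eta(0)\|$. This limit is positive, because $g_j(\omega)\ne1$ for $\omega\notin Z_j$ by (4). ∎

### Proof of Corollary 4.3

If $f$ is $L$-Lipschitz and $x^\star$ is stationary, then
$$\|x-f(x)\|\le(1+L)\|x-x^\star\|,\qquad\langle x-f(x),x-x^\star\rangle\ge(1-L)\|x-x^\star\|^2.\tag{18}$$
For $L\le1/2$, Theorem 4.1 applies with $G=I$ and $\kappa=1-2L$. Theorem 4.2 gives the converse in (a).

For (c), take $G=\lambda H/\|H\|^2$. Then (8) holds with $\kappa=1$ and $K=(1+L)\|G^{-1}\|$. By (18), part (b) is the case $H=I$, $\lambda=1-L$. ∎

### Proof of Proposition 5.1

Take $h\equiv x^\star$, so that $u_k=x^\star-x^k$. The derivation of (14) does not use the sign of $\kappa$. By (18), it gives
$$E_k-E_{k-1}\le(\delta+4\ell_k)\|u_k\|^2.$$
By (7), nonexpansiveness of the projection, and Lemma 3.1(ii), we have $\|u_k\|^2\le w_kE_{k-1}$.

Put $s_k=\sum_{k_0<t\le k}w_t$. These two inequalities and Lemma 3.1(iii) give $E_k\le E_{k_0}e^{4W}e^{\delta s_k}$. Therefore
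$$\sum_{k_0<t\le k}\|u_t\|^2\le E_{k_0}e^{4W}\sum_{k_0<t\le k}w_te^{\delta s_{t-1}}\le\frac{E_{k_0}e^{4W}}\delta\,e^{\delta s_k}.$$
Since $w_t\le\log(1+w_t)+w_t\ell_t$ and $\det V^t=(1+w_t)\det V^{t-1}$,
$$e^{s_k}\le e^W\det V^k/\det V^{k_0}.$$

Let $D_k=\sum_{t\le k}\|x^t-x^\star\|^2$. Translating the queries by $x^\star$ leaves $\det V^k$ unchanged, so Hadamard's inequality gives $\det V^k\le kD_k^n$. Hence
$$D_k\le C(\det V^k)^\delta\le Ck^\delta D_k^{n\delta}$$
for a constant $C$ independent of $k$. Thus $D_k=O(k^{\delta/(1-n\delta)})$, and the exponent is less than one because $(n+1)\delta<1$. ∎
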